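\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Small Deviations of Shepp Statistics and of the Maximum\\[2pt] Drawdown for Fractional Brownian Motion}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} For a standard fractional Brownian motion $B_H$, let $M_H(T)$ be the largest increment $B_H(s+\tau)-B_H(s)$ with $\tau\in[0,1]$, $s\in[0,T]$. Let $R_H(T)$ be the largest rise of $B_H$ on $[0,T]$, which has the law of the maximum drawdown. For every $H\in(0,1)$ we determine the asymptotics of $-\ln P(M_H(T)\le u)$ and $-\ln P(R_H(T)\le u)$ as $u\to0$. For $H\le1/2$ the order is $u^{-1/H}$, and we express the constant through the small ball constant. For $H>1/2$ the order drops to $u^{2-2/H}(\ln (1/u))^{1/H}$. In this case we obtain three terms of the expansion: two are explicit, and the third contains the Pickands constant. For $H>1/2$ we also prove that the conditioned path, centered and rescaled, converges to a time-changed Brownian motion. Thus the conditioning removes the long-range dependence in the limit.

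{\bf Key Words:} Shepp statistics; maximum drawdown; small deviations; entropic repulsion; Pickands constant; fractional Brownian motion.

{\bf AMS Classification:} Primary 60G15; secondary 60G22, 60G70, 60F17

\section{Introduction}

Throughout, $\{B_H(t),t\ge0\}$ is a standard fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, that is, a continuous centered Gaussian process with $B_H(0)=0$ and $\E(B_H(t)-B_H(s))^2=|t-s|^{2H}$. Write $Z_H(\tau,s)=B_H(s+\tau)-B_H(s)$ and put
$$M_H(T)=\max_{\tau\in[0,1],\,s\in[0,T]}Z_H(\tau,s),\qquad R_H(T)=\max_{0\le s\le t\le T}\bigl(B_H(t)-B_H(s)\bigr).$$
The first variable is the Shepp statistic, a scan statistic with windows of variable length. In the second the window length is not restricted. It is the largest content of an initially empty store with net input $B_H$. By symmetry it has the law of the maximum drawdown, or maximum loss, of $B_H$.

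The upper tails of both variables are known. The exact asymptotics of $P(M_H(T)>u)$ was found by Zholud (2008) for $H=1/2$, by Hashorva and Tan (2013) for $H<1/2$, and by D\c{e}bicki, Hashorva and Ji (2016) for $H>1/2$. For $R_H(T)$ see \c{C}a\u{g}lar and Vardar (2012) and Bai and Liu (2019). These formulas depend only on the behaviour of the covariance near the points of maximal variance, so the long memory of fBm does not show in them.

Here we study the lower tails, that is, the probability that fBm is almost monotone. To our knowledge their asymptotics have not been determined for any $H\ne1/2$. Two neighbouring problems are well understood. The first is the small ball problem. After Monrad and Rootz\'en (1995) had found the order, Li and Linde (1998) proved that
\begin{equation}\label{ball}
\kappa_H=-\lim_{u\to0}u^{1/H}\ln P\Bigl(\max_{t\in[0,1]}|B_H(t)|\le u\Bigr)
\end{equation}
exists in $(0,\infty)$; see Lifshits and Simon (2005) for other seminorms. This theory relies on the symmetry of the event, which $\{M_H(T)\le u\}$ lacks. The second is the persistence problem, where $P(\max_{[0,1]}B_H\le u)=u^{1/H-1+o(1)}$ by Molchan (1999); see Aurzada (2011) and M\"onch (2026) for refinements. There only the increments from one fixed point are constrained.

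A path can avoid all rises of size $u$ in two ways. It can stay in a strip of width $u$, at a cost of order $u^{-1/H}$ in the exponent. Or it can fall with a slope of order roughly $u^{1-1/H}$, at a cost of roughly $u^{2-2/H}$. The second way is cheaper exactly when $H>1/2$. For $H<1/2$ we show that the strip is optimal, including the constant. For $H>1/2$ we prove that, with an explicit constant $C$,
$$-\ln P(M_H(T)\le u)\sim C\,T^{2-2H}u^{2-2/H}\bigl(\ln(1/u)\bigr)^{1/H},\qquad u\to0.$$
Our main results, both for $H>1/2$, go further. Theorem \ref{T1} gives the next two terms of this expansion. Theorem \ref{T2} shows that the fluctuations of the conditioned path shrink by a factor of order $\sqrt{\ln(1/u)}$ and have independent increments in the limit.

The closest earlier work for $H>1/2$ concerns entropic repulsion, where a strongly correlated stationary field is conditioned to be positive. See Bolthausen, Deuschel and Zeitouni (1995) and Deuschel and Giacomin (1999) for the free field, and Dembo and Mukherjee (2017) and Feldheim, Feldheim and Muirhead (2026) for other Gaussian fields. We take two ideas from that literature: the leading cost is a capacity, and the field should be split into a rough and a slowly varying part. For polynomially decaying correlations, the results known to us give the leading term of the logarithmic asymptotics and the height and local limit of the conditioned field. To reach further terms and a functional limit theorem, we compute the gradient and the Hessian of the potential that the constraint induces on the slowly varying part.

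The results are stated in Section 2 and proved in Section 3.

\section{Main Results}

Besides $\kappa_H$ we need the Pickands constant
$$\mathcal H_{2H}=\lim_{S\to\infty}S^{-1}\E\exp\Bigl(\max_{t\in[0,S]}\bigl(\sqrt2B_H(t)-t^{2H}\bigr)\Bigr)\in(0,\infty).$$
For $H>1/2$ define a probability density $g$ on $(0,1)$, its entropy $h_H$, and a constant $\lambda_H$ by
$$g(t)=\frac{\Gamma(3-2H)}{\Gamma(\frac32-H)^2}\bigl(t(1-t)\bigr)^{\frac12-H},\qquad h_H=-\int_0^1g\ln g,\qquad
\lambda_H=\frac{2H\,\Gamma(H+\frac12)\Gamma(3-2H)}{\Gamma(\frac32-H)}.$$
Further, set
$$\ve=uT^{-H},\qquad \ell_\ve=\Bigl(2-\frac1H\Bigr)\ln\frac1\ve,\qquad
a_\ve=\ell_\ve+\frac{\ln\ell_\ve}{2H}+\ln\frac{\mathcal H_{2H}^2\,\lambda_H\,(1-H)^{\frac32-\frac1H}}{2^{\frac1{2H}}H^{\frac32}}.$$
In all statements $\Omega$ denotes either of the events $\{M_H(T)\le u\}$ and $\{R_H(T)\le u\}$.

\begin{theo}\label{T1}
Let $H\in(1/2,1)$ and fix $T_0,u_0>0$. If $T\ge T_0$, $0<u\le u_0$ and $\ve\to0$, then
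\begin{equation}\label{main}
-\ln P(\Omega)=\mathcal C_H\,\ve^{2-\frac2H}\bigl(a_\ve+1+h_H+o(1)\bigr)^{\frac1H},\qquad
\mathcal C_H=\frac{2^{\frac1H-1}H^2(1-H)^{\frac2H-2}}{\lambda_H}.
\end{equation}
\end{theo}

\begin{theo}\label{T2}
Under the assumptions of Theorem \ref{T1} there are deterministic functions $b_\ve$ such that, conditionally on $\Omega$, the process
$$\sqrt{\ell_\ve}\,\bigl(T^{-H}B_H(Tt)-b_\ve(t)\bigr),\qquad t\in[0,1],$$
converges in law in $C[0,1]$ to the centered Gaussian process with independent increments and variance function
$$\Gamma(H+\tfrac12)\,\Gamma(\tfrac32-H)\int_0^t\bigl(s(1-s)\bigr)^{H-\frac12}ds.$$
Uniformly in $t\in[0,1]$,
\begin{equation}\label{drift}
b_\ve(t)=-H\Bigl(\frac{1-H}{\ve}\Bigr)^{\frac1H-1}(2a_\ve)^{\frac1{2H}}\Bigl(t-\frac1{2H\ell_\ve}\int_0^t\ln g(s)\,ds+o(1/\ell_\ve)\Bigr).
\end{equation}
\end{theo}

\begin{theo}\label{T3}
For fixed $T>0$,
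$$-\lim_{u\to0}u^{1/H}\ln P(\Omega)=\begin{cases}2^{1/H}\kappa_H\,T,&H\in(0,1/2),\\ \pi^2T/8,&H=1/2.\end{cases}$$
\end{theo}

These theorems yield a law of the iterated logarithm of Chung type.

\begin{cor}\label{C1}
If $H<1/2$, then $\liminf_{T\to\infty}R_H(T)\,(T^{-1}\ln\ln T)^H=2\kappa_H^H$ almost surely. If $H>1/2$, then almost surely
$$\liminf_{T\to\infty}\frac{R_H(T)}{T^H}\Bigl(\frac{(\ln\ln T)^H}{\ln\ln\ln T}\Bigr)^{\frac1{2-2H}}=\Bigl(\frac{2H-1}{2-2H}\,\mathcal C_H^{\,H}\Bigr)^{\frac1{2-2H}}.$$
\end{cor}

\textbf{Remark}. a) Theorems \ref{T1} and \ref{T2} cover both $u\to0$ with $T$ fixed and $T\to\infty$ with $u$ fixed. In the second case the logarithm of the probability that the scan never exceeds $u$ is of order $T^{2-2H}(\ln T)^{1/H}$. Formula \eqref{main} is an expansion of $\ln P(\Omega)$; it does not give $P(\Omega)$ up to a factor $1+o(1)$.

b) For $H<1/2$ the constant in Theorem \ref{T3} is that of the event $\{\max_{[0,T]}|B_H|\le u/2\}$. So to first order it costs as much to forbid rises as to forbid both rises and falls. Since $\kappa_{1/2}=\pi^2/8$, at $H=1/2$ it costs a quarter as much. The Brownian case is essentially classical and is included for comparison.

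\section{Proofs}

Until the proof of Theorem \ref{T3} we work under the assumptions of Theorem \ref{T1}. Put $K(t)=H(2H-1)|t|^{2H-2}$ and $\En(\sigma)=\iint K(t-s)\,\sigma(ds)\sigma(dt)$. We use freely the inequalities of Borell and Anderson, the log-concavity of Gaussian measures, and the Cameron--Martin formula. The last implies the \emph{shift bound}: translating a symmetric set by a Cameron--Martin element $h$ multiplies its measure by at least $e^{-\|h\|^2/2}$. We also need the following published results.

\medskip
(F1) (Piterbarg (2001); see also H\"usler and Piterbarg (2004) and D\c{e}bicki, Hashorva and Ji (2016).) For $S>0$ and $w>1$, as $x\to\infty$,
$$P\Bigl(\max_{s\in[0,S],\,\tau\in[0,w]}\frac{Z_H(\tau,s)}{1-H+H\tau}>x\Bigr)\sim S\mu(x),\qquad
\mu(x)=\frac{2^{-1/H}\mathcal H_{2H}^2}{\sqrt{H(1-H)}}\,x^{\frac2H-2}e^{-x^2/2}.$$
The standard deviation of this field is maximal only at $\tau=1$, where it behaves like $1-\frac12H(1-H)(\tau-1)^2$.

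(F2) (Harg\'e (2004).) Let $\xi$ be a centered Gaussian vector, let $A$ be the event that $\xi$ lies in a given closed convex set, with $P(A)>0$, and let $F$ be convex and continuous. Then $\E[F(\xi-\E[\xi|A])\,|\,A]\le\E F(\xi)$.

(F3) (Brascamp and Lieb (1976).) Consider a probability density $e^{-U}$ on a convex subset of $\R^d$. If the Hessian of $U$ dominates a positive definite form $S$, then a linear functional $\xi$ has variance at most $\sup_z\xi(z)^2/S(z)$.

(F4) (Pitt (1982).) Two coordinatewise decreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. We apply this to the increments of a process, by approximation on grids.

(F5) We have $K*g=\lambda_H$ on $[0,1]$, and hence $K*g\le\lambda_H$ on $\R$ (Norros, Valkeila and Virtamo (1999)). The form $\En$ is strictly positive on nonzero signed measures of finite energy (Landkof (1972)). Since $K$ is a multiple of the Green function of the symmetric $(2H-1)$-stable process, it satisfies the complete maximum principle (Blumenthal and Getoor (1968)): if $K*|f|$ is bounded, $b\ge0$, and $K*f\le b$ on $\{f>0\}$, then $K*f\le b$ everywhere.

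\medskip
\textbf{Rescaling.} Put
$$n=\Bigl\lfloor\bigl((1-H)\sqrt{2a_\ve}/\ve\bigr)^{1/H}\Bigr\rfloor,\qquad x=\frac{\ve n^H}{1-H},\qquad q=\frac{H}{\lambda_H}n^{1-2H},\qquad N=nq.$$
The definition of $a_\ve$ gives
\begin{equation}\label{scal}
x^2/2=a_\ve+o(1),\qquad x^2\sim2(2H-1)\ln n,\qquad \mu(x)\sim q .
\end{equation}
The process $X(t)=(n/T)^HB_H(Tt/n)$ is a standard fBm, and the level $u$ becomes $(1-H)x$. Call $[s,t]$ a \emph{violation} if $X(t)-X(s)>(1-H)x$. Let $c_0=HK(2+1/T_0)/(2\lambda_H)$ and fix an even integer $w\ge2$ with $(2H-1)c_0^2w^{2-2H}>8$.

For $1\le i\le n$ let $U_i$ be the event that there is a violation with $s\in[i-1,i]$ and $t-s\le w$. With $U_0=\emptyset$ define
$$E_i=U_i\setminus U_{i-1},\qquad A=\bigcap_{i=1}^nU_i^c=\bigcap_{i=1}^nE_i^c,\qquad Q=P(\cdot\,|A).$$
The event $E_i$ depends on the increments in $J_i=[(i-2)_+,i+w]$, and $A$ on those in $I=[0,n+w]$. Lemma \ref{L6} will allow us to replace $\Omega$ by $A$. Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Estimates hold for large $n$, and $\|\cdot\|_\infty$ is the norm of $C(I)$.

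\medskip
\textbf{Decomposition.} With $c_H=H(2H-1)(2-2H)(3-2H)$, the kernel $K$ is the mixture of triangular covariances $K(t)=c_H\int_0^\infty(r-|t|)_+r^{2H-4}dr$. Let $L=\lceil e^x\rceil=n^{o(1)}$ and
$$k(t)=c_H\int_L^\infty(r-|t|)_+r^{2H-4}\,dr .$$
Both $k$ and $K-k$ are nonnegative and positive definite, and $k=K$ outside $[-L,L]$. On $(0,\infty)$ the functions $k$ and $|k'|$ are nonincreasing and bounded by $C$. We may therefore write
$$X(t)=Y(t)-\int_0^t\eta(s)\,ds,$$
with independent continuous centered Gaussian processes $\eta$ and $Y$. Here $\eta$ is stationary with covariance $k$, and the noise $dY$ has covariance kernel $K-k$. The increments of $Y$ are nonnegatively correlated, they are independent over sets at distance at least $L$, and
\begin{equation}\label{varY}
\mathrm{Var}(Y(t)-Y(s))\le|t-s|\int_\R(K-k)\le n^{o(1)}|t-s|.
\end{equation}
The Fourier transform of $(r-|t|)_+$ is $4\omega^{-2}\sin^2(r\omega/2)$. Hence
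\begin{equation}\label{spec}
\hat k(\omega)\le \frac C{\omega^{2}},\qquad \frac1{\hat k(\omega)}\le C\bigl(|\omega|^{2H-1}+L^{3-2H}\omega^2\bigr),\qquad \widehat{K-k}(\omega)\ge\frac{c}{1+\omega^2}.
\end{equation}
Let $\|\cdot\|$ be the Cameron--Martin norm of $\eta$ on $I$, and put $|\psi|_J^2=\int_J(\psi^2+\psi'^2)$. The covariance operator of $\eta$ on $L^2(I)$ has norm at most $Cn^{2H-1}$. Together with the first bound in \eqref{spec}, this gives
\begin{equation}\label{norms}
\int_I\psi'^2\le C\|\psi\|^2,\qquad |\psi|_I^2\le Cq^{-1}\|\psi\|^2 .
\end{equation}

For $f\in C(I)$ let $P_f$ be the law of $Y(t)-\int_0^tf$, and set
$$p_i(f)=P_f(E_i),\qquad V(f)=-\ln P_f(A).$$
The function $V$ is nonnegative, nonincreasing and, by log-concavity, convex. It is finite at constant $f$, because then $P_f$ is equivalent to $P_0$ by \eqref{spec}. So $V$ is locally bounded and therefore continuous. Under $Q$ the law of $\eta$ has density $e^{-V}/P(A)$ with respect to its original law. We write $\partial_\psi^lF(f)$ for the $l$th derivative of $z\mapsto F(f+z\psi)$ at $0$, and $\partial_1$ when $\psi\equiv1$.

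Let $m(t)=\E_Q\eta(t)$ and $G=\{\|\eta-m\|_\infty\le x^{-2}\}$. The law of $L^{1-H}\eta(L\,\cdot)$ does not depend on $L$, so $\E\|\eta\|_\infty\le CxL^{H-1}$. Gaussian concentration then gives $\E e^{x^5\|\eta\|_\infty}\le2$. By (F2) also $\E_Q e^{x^5\|\eta-m\|_\infty}\le2$. Thus
\begin{equation}\label{conc}
P(\|\eta\|_\infty>x^{-2})\le2e^{-x^3},\qquad Q(G^c)\le2e^{-x^3}.
\end{equation}
By \eqref{scal}, $e^{-x^3}$ is smaller than every power of $1/n$.

\medskip
The first three lemmas describe $V$ where violations are rare.

\begin{lem}\label{L1}
Let $E$ depend only on the increments in an interval $J\subset I$ of length at least $1$, and let $p=P_f(E)$. If $|\psi|_J<\infty$, then
$$|\partial^l_\psi P_f(E)|\le C\,|\psi|_J^l\;p\,\bigl(1+\ln(1/p)\bigr)^{l/2},\qquad l=1,2,3.$$
The first derivative is linear in $\psi$ and the second is a quadratic form. Moreover, $\partial_\psi^2V(f)\le C|\psi|_I^2$ for all $f$.
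\end{lem}

\textbf{Proof:} Extend $\psi$ from $J$ to $\R$ so that $|\psi|_\R\le C|\psi|_J$. By \eqref{spec}, its primitive is a Cameron--Martin element of $Y$ of some norm $a\le C|\psi|_J$. Hence
$$P_{f+z\psi}(E)=e^{-z^2a^2/2}\,\E_f[1_Ee^{za\xi}],$$
where $\xi$ is standard normal and $a\xi$ is linear in $\psi$. Now differentiate and use $\E[1_E|\xi|^l]\le Cp(1+\ln(1/p))^{l/2}$. For $E=A$ the last factor is log-convex in $z$, so $\partial^2_\psi V\le a^2$. \QED

Put $\chi(y)=\frac{x^2}2\bigl((1+\frac{y}{Hx^2})^{2H}-1\bigr)$. Then $\chi(0)=0$, and $\chi'(y)\to1$ if $y=o(x^2)$.

\begin{lem}\label{L2}
Let $\delta_n\to0$. Uniformly in $i$, in $|y|\le\delta_nx^2$, and in $f$ with $|f-Hx-y/x|\le3x^{-2}$ on $J_i$,
$$P_f(U_i)\sim qe^{-\chi(y)},\qquad \partial_1^lp_i(f)\sim(-x)^lqe^{-\chi(y)},\quad l=0,1,2 .$$
\end{lem}

\textbf{Proof:} Let $\Pi_S(y)$ be the probability that $X(t)-(Hx+y/x)t$ has a violation with $s\in[0,S]$ and $t-s\le w$. Put $\theta=1+y/(Hx^2)$. By self-similarity, $\Pi_S(y)$ is the probability in (F1) with $(S,w,x)$ replaced by $(\theta S,\theta w,\theta^Hx)$. That probability is monotone in $S$ and $w$, and $\theta\to1$. Hence $\Pi_S(y)\sim S\mu(\theta^Hx)\sim Sqe^{-\chi(y)}$.

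By \eqref{conc}, the corresponding probability under $P_f$ lies between $\Pi_S(y+4/x)-2e^{-x^3}$ and $\Pi_S(y-4/x)+2e^{-x^3}$. Taking $S=1,2$ gives the claims for $P_f(U_i)$ and for $p_i(f)=P_f(U_{i-1}\cup U_i)-P_f(U_{i-1})$.

It follows that $z\mapsto p_i(f+z/x)/(qe^{-\chi(y)})$ converges to $e^{-z}$ uniformly on $[-1,1]$. Its third derivative is bounded by Lemma \ref{L1}, because $\ln(1/p_i)=O(x^2)$. So its first two derivatives converge as well. \QED

\begin{lem}\label{L3}
Let $\delta_n\to0$. Uniformly in $f\ge(H-\delta_n)x$ we have $V(f)=\sum_ip_i(f)+O(n^{-c}N)$ and $|\partial_1p_i(f)|\le qn^{o(1)}$. Further, for $l=1,2$,
\begin{equation}\label{exp}
\Bigl|\partial_\psi^lV(f)-\sum_{i=1}^n\psi(i)^l\,\partial_1^lp_i(f)\Bigr|\le q\sum_{i=1}^n|\psi|_{J_i}^{l-1}\Bigl(n^{-c}|\psi|_{J_i}+n^{o(1)}\|\psi'\|_{L^2(J_i)}\Bigr).
\end{equation}
For $l=2$ the right side is $o(1)\|\psi\|^2$.
\end{lem}

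\textbf{Proof:} Under $P_f$, a violation $[s,s+\tau]$ forces
$$\xi(\tau,s):=\frac{Y(s+\tau)-Y(s)}{1-H+H\tau}\ge(1-o(1))x.$$
Variances and expected suprema for $Y$ are at most those for $X$. Thus $\mathrm{Var}\,\xi\le1$, and $\mathrm{Var}(\xi(\tau,s)+\xi(\tau',s'))\le4-c$ if $|s-s'|\ge1$ and $\tau,\tau'\le w$. The second bound holds by compactness, since distinct increments of $X$ are not perfectly correlated and distant ones have small covariance. Borell's inequality and the fact that $E_i\cap E_{i+1}=\emptyset$ give
\begin{equation}\label{pair}
P_f(E_i)\le qn^{o(1)},\qquad P_f(E_i\cap E_{i'})\le qn^{-c}\quad(i\ne i').
\end{equation}
The bound on $\partial_1p_i$ now follows from Lemma \ref{L1}.

Split $\{1,\dots,n\}$ into consecutive groups $\Gamma_1,\Gamma_2,\dots$ of $L+w+2$ indices, the last one possibly shorter. The events $F_j=\bigcup_{i\in\Gamma_j}E_i$ form a $1$-dependent sequence. Regard
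$$D_j=P_{f+z\psi}(F_1^c\cap\dots\cap F_j^c),\qquad \alpha_{j,d}=P_{f+z\psi}(F_{j-d+1}\cap\dots\cap F_j),\qquad r_j=D_j/D_{j-1}$$
as functions of $z$, with $D_0=D_{-1}=1$. Expanding $1_{F_j^c},1_{F_{j-1}^c},\dots$ in turn gives $D_j=D_{j-1}+\sum_{d=1}^j(-1)^d\alpha_{j,d}D_{j-d-1}$. This recursion is standard for $1$-dependent sequences; compare Haiman (1999). Equivalently,
\begin{equation}\label{rec}
r_j=1+\sum_{d=1}^j\frac{(-1)^d\alpha_{j,d}}{r_{j-1}\cdots r_{j-d}}.
\end{equation}
At $z=0$, \eqref{pair} and $1$-dependence give $\alpha_{j,d}\le(qn^{o(1)})^{\lceil d/2\rceil}$ and $\alpha_{j,2}\le qn^{-c}$. Hence $\alpha_{j,d}\le qn^{-c(d-1)}$ for $d\ge2$.

To control derivatives we use the seminorms
$$[F]_\Lambda=|F(0)|+|F'(0)|/\Lambda+|F''(0)|/(2\Lambda^2).$$
They are submultiplicative and nonincreasing in $\Lambda$, and $[F]_\Lambda\le4^d[F]_{2^d\Lambda}$. For $\psi\ne0$ put
$$\Lambda_j=\sum_{j'}2^{-|j-j'|}\sum_{i\in\Gamma_{j'}}|\psi|_{J_i}.$$
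Then $\Lambda_{j-d}\le2^d\Lambda_j$, and $\psi$ has norm at most $2^d\Lambda_j$ on the interval relevant for $\alpha_{j,d}$. Lemma \ref{L1} yields
$$[\alpha_{j,1}]_{\Lambda_j}\le qn^{o(1)},\qquad \sum_{d\ge2}8^d[\alpha_{j,d}]_{\Lambda_j}\le qn^{-c},\qquad \Bigl[\alpha_{j,1}-\sum_{i\in\Gamma_j}p_i\Bigr]_{\Lambda_j}\le qn^{-c}.$$
For the last bound note that $\sum_{i\in\Gamma_j}p_i-\alpha_{j,1}$ is the sum over $i\in\Gamma_j$ of the probabilities that $E_i$ occurs together with an earlier $E_{i'}$ of the same group.

We show by induction that $[r_j-1]_{\Lambda_j}\le\sqrt q$. If this holds for all smaller indices, then $[1/r_{j-1}-1]_{\Lambda_j}\le8\sqrt q$ and $[1/(r_{j-1}\cdots r_{j-d})]_{\Lambda_j}\le4^d2^d$. So \eqref{rec} gives $[r_j-1+\alpha_{j,1}]_{\Lambda_j}\le qn^{-c}$. In particular $[r_j-1]_{\Lambda_j}\le qn^{o(1)}$, which closes the induction. It also follows that
$$\Bigl[\ln r_j+\sum_{i\in\Gamma_j}p_i\Bigr]_{\Lambda_j}\le qn^{-c}.$$

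Now $V=-\sum_j\ln r_j$ and $\sum_j\Lambda_j^l\le n^{o(1)}\sum_i|\psi|^l_{J_i}$. This proves the formula for $V(f)$, and it proves \eqref{exp} with $\partial^l_\psi p_i$ in place of $\psi(i)^l\partial_1^lp_i$. These two quantities differ by at most $qn^{o(1)}|\psi|_{J_i}^{l-1}\|\psi'\|_{L^2(J_i)}$. This follows from Lemma \ref{L1}, polarised when $l=2$, and from $|\psi-\psi(i)|_{J_i}\le C\|\psi'\|_{L^2(J_i)}$. Finally, by \eqref{norms} and the Cauchy--Schwarz inequality, the right side of \eqref{exp} for $l=2$ is at most $(Cn^{-c}+n^{o(1)}\sqrt q)\|\psi\|^2$. \QED

We turn to the conditional mean $m$. The functional $\psi\mapsto-\E_Q\partial_\psi V(\eta)$ is linear, is bounded for $|\cdot|_I$ by Lemma \ref{L1}, and is nonnegative on nonnegative $\psi$. So it is given by a finite positive measure $\nu$ on $I$. Gaussian integration by parts yields
\begin{equation}\label{nu}
m(t)=\int k(t-s)\,\nu(ds)\ge0\quad(t\ge0),\qquad \|m\|^2=\int m\,d\nu .
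\end{equation}
We have $e^{\|m\|^2/2}=\E e^{\int\eta\,d\nu}=P(A)\,\E_Qe^{V(\eta)+\int\eta\,d\nu}$. Jensen's inequality therefore gives
\begin{equation}\label{ent}
-\ln P(A)\ge\E_QV(\eta)+\tfrac12\|m\|^2 .
\end{equation}
Let $\sigma_n$ be the image of $\nu/(xN)$ under $t\mapsto t/n$, and let $k_n(t)=n^{2-2H}k(nt)\le K(t)$. Then
\begin{equation}\label{resc}
m(nt)=\frac{Hx}{\lambda_H}\,k_n*\sigma_n(t),\qquad \|m\|^2=\frac{Hx^2N}{\lambda_H}\int k_n*\sigma_n\,d\sigma_n .
\end{equation}

\begin{lem}\label{L4}
We have $-\ln P(A)\le(1+o(1))Hx^2N/2$. The measures $\sigma_n$ converge weakly to $g(t)dt$, and $\min_Im\ge(H-o(1))x$.
\end{lem}

\textbf{Proof:} For each fixed $b$ we have $k_n\ge\min(K,b)$ for large $n$. Hence, by (F5) and monotone convergence,
\begin{equation}\label{lsc}
\liminf_n\ \min_{t\in[0,1+w/n]}k_n*\tilde\sigma_n(t)\ge\lambda_H\qquad\text{whenever }\tilde\sigma_n\ge0,\ \tilde\sigma_n\to g(t)dt\text{ weakly}.
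\end{equation}
Define $m^*$ by \eqref{resc} with $g$ in place of $\sigma_n$. Then $\|m^*\|^2\le Hx^2N$ and $\min_Im^*\ge(H-o(1))x$. Fix $\delta>0$. If $\|\eta-(1+\delta)m^*\|_\infty\le1$, then $V(\eta)\le V(Hx)\sim N$ by Lemmas \ref{L2} and \ref{L3}. The shift bound now gives the first claim.

By convexity and \eqref{ent}, $V(m)\le\E_QV\le n^{2-2H+o(1)}$. Call an integer $i\in[1,n]$ low if $\int_{i-1}^im<(H-\delta)x$, where $\delta<H$. Since $\mathrm{Var}\,Y(1)\to1$, for low $i$ the interval $[i-1,i]$ is a violation with $P_m$-probability at least $n^{-(2H-1)(1-\delta)^2+o(1)}$. These events are independent along each residue class modulo $L+1$. So the number of low $i$ is at most
$$(L+1)\,V(m)\,n^{(2H-1)(1-\delta)^2+o(1)}=o(n).$$
As $m\ge0$ and $\delta$ is arbitrary, $\int_0^1g(t)m(nt)dt\ge(H-o(1))x$. By \eqref{resc} and $K*g\le\lambda_H$, the left side is at most $Hx\,\sigma_n(\R)$. Thus $\sigma_n(\R)\ge1-o(1)$.

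On the other hand, \eqref{ent} and the first claim give $\int k_n*\sigma_n\,d\sigma_n\le\lambda_H+o(1)$. So the masses of $\sigma_n$ are bounded, and each weak limit $\sigma$ satisfies $\En(\sigma)\le\lambda_H$ and $\sigma([0,1])\ge1$. Then
$$\En(\sigma-g)=\En(\sigma)-2\lambda_H\,\sigma([0,1])+\lambda_H\le0,$$
so $\sigma=g(t)dt$. The last claim follows from \eqref{lsc}. \QED

By Lemma \ref{L4}, Lemma \ref{L3} applies to all $f$ with $\|f-m\|_\infty\le2x^{-2}$. This lets us find $m$ to the next order. Put
$$y_i=x\bigl(m(i)-Hx\bigr),\qquad \rho_i=-\frac{1}{xq}\,\E_Q[\partial_1p_i(\eta);G],$$
and let $y$ and $\rho$ be the step functions on $(0,1]$ with these values on $(\frac{i-1}n,\frac in]$.

\begin{lem}\label{L5}
The oscillation of $m$ on each $J_i$ is $O(n^{-c})$, and $\rho\ge c$. Uniformly in $i$ and in $f$ with $\|f-m\|_\infty\le2x^{-2}$,
\begin{equation}\label{pi}
\partial_1^lp_i(f)\sim(-x)^lq\rho_i,\qquad l=0,1,2 .
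\end{equation}
Moreover,
$$\int_0^1|\rho-g|\to0,\qquad \int_0^1g\,|y+\ln g|\to0,\qquad \|m\|^2=N\bigl(Hx^2+2h_H+o(1)\bigr).$$
\end{lem}

\textbf{Proof:} \emph{Step 1: an equation for $y$.} Lemma \ref{L3} gives $|\rho_i|\le n^{o(1)}$. By Lemma \ref{L1}, $|\partial_\psi V|\le C|\psi|_I(1+V)^{1/2}$. Since $\E_QV\le n$, \eqref{conc} shows that $\E_Q[|\partial_\psi V|;G^c]\le n^{-2}|\psi|_I$. So $\int\psi\,d\nu$ equals $xq\sum_i\rho_i\psi(i)$, up to this error and the one in \eqref{exp}.

Taking $\psi=\varphi(\cdot/n)$ with $\varphi\in C^1$ and using Lemma \ref{L4}, we get
\begin{equation}\label{weak}
\int_0^1\varphi\rho\to\int_0^1\varphi g .
\end{equation}
Next take $\psi=k(t-\cdot)$ with $t\in I$. Then $\sum_i|\psi|_{J_i}\le C/q$ and $\sum_i\|\psi'\|_{L^2(J_i)}\le C$, so
\begin{equation}\label{msum}
m(t)=xq\sum_i\rho_i\,k(t-i)+O(n^{-c}),\qquad t\in I.
\end{equation}
As $k$ has total variation at most $C$, this gives the bound on the oscillation of $m$. Replacing the sum by an integral, and then $k$ by $K$, changes the right side by at most $qn^{o(1)}$. Using $K*g=\lambda_H$ we obtain, uniformly on $(0,1]$,
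\begin{equation}\label{eq}
y=\frac{Hx^2}{\lambda_H}\,K*(\rho-g)+O(n^{-c}).
\end{equation}

\emph{Step 2: $y$ is bounded above.} Fix $b>0$. If $y_i\ge b$, then on $G$ we have $p_i(\eta)\le P_\eta(U_i)\le2qe^{-b}$, by monotonicity and Lemma \ref{L2}. Lemma \ref{L1} then gives $|\rho_i|\le Ce^{-b}$, with $C$ independent of $b$. Choose $b$ with $Ce^{-b}<\min g$. Then $y<b$ on $\{\rho>g\}$. By \eqref{eq} and the maximum principle in (F5), $y\le b+1$ everywhere.

Together with Lemma \ref{L4} this gives $\max|y|=o(x^2)$. Lemma \ref{L2} now applies to every $i$ and yields $\rho_i\sim e^{-\chi(y_i)}$. This proves \eqref{pi} and $\rho\ge c$. It also shows that, uniformly,
\begin{equation}\label{ylog}
|y+\ln\rho|\le o(1)\,(1+|\ln\rho|).
\end{equation}

\emph{Step 3: convergence of $\rho$.} Let $\Delta=\int_0^1(\rho-g)\ln(\rho/g)$, whose integrand is nonnegative. Put $\beta=1+|\ln g|$. Splitting according to whether $\rho\le ge^\beta$, we get
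$$\int_0^1|\rho-g|\,\beta\le\int_0^1ge^\beta\beta+\Delta=C+\Delta,$$
because $g^2|\ln g|$ is integrable for $H<1$. Hence $\int|\rho-g|(1+|\ln\rho|)\le C+2\Delta$. Multiply \eqref{eq} by $\rho-g$, integrate, and use \eqref{ylog}. This gives
$$\frac{Hx^2}{\lambda_H}\,\En(\rho-g)+\Delta=-\int_0^1(\rho-g)\ln g+o(1+\Delta).$$
The function $\ln g$ is lower semicontinuous and bounded below on $[0,1]$. So \eqref{weak} implies $\liminf\int(\rho-g)\ln g\ge0$. Both terms on the left are nonnegative, and therefore
$$\Delta\to0,\qquad x^2\En(\rho-g)\to0 .$$
For each $\delta>0$ there is $C_\delta$ with $|r-1|+|\ln r|\le\delta+C_\delta(r-1)\ln r$ for all $r>0$. Taking $r=\rho/g$ shows that $\int|\rho-g|\to0$ and $\int g|\ln(\rho/g)|\to0$. By \eqref{ylog}, also $\int g|y+\ln g|\to0$.

\emph{Step 4: the norm of $m$.} Integrate \eqref{msum} against $\nu$, whose mass is $O(xN)$. By \eqref{nu} and \eqref{eq},
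$$\|m\|^2=xq\sum_i\rho_i\,m(i)+o(N)=\frac{Hx^2N}{\lambda_H}\,\En(\rho)+o(N).$$
Now $\En(\rho)=\lambda_H+2\int g\,K*(\rho-g)+\En(\rho-g)$. Using \eqref{eq} once more, we get $\|m\|^2/N=Hx^2+2\int gy+o(1)$. Since $\int gy\to h_H$, the proof is complete. \QED

\begin{lem}\label{L6}
We have $P(\Omega\,|A)\to1$ and $P(A\,|\Omega)\to1$.
\end{lem}

\textbf{Proof:} Let $n'=n(1+1/T_0)$. By \eqref{resc} and $\sigma_n(\R)\to1$, we have $m\ge c_0x$ on $[0,n'+w]$. By (F4), applied conditionally on $\eta$, the increments of $Y$ have nonpositive mean under $Q$. So for $j\in[0,n']$ and $r\in[w/2,w]$ we have $\E_Q[X(j+r)-X(j)]\le-c_0xw/2$. Apply (F2) to exponentials of the maximum over $r$, and use Gaussian concentration. By the choice of $w$,
$$Q\Bigl(\max_{r\in[w/2,w]}\bigl(X(j+r)-X(j)\bigr)>0\Bigr)\le\exp\Bigl(-\frac{(c_0xw/2-C)^2}{2w^{2H}}\Bigr)\le n^{-2}.$$
Thus, with $Q$-probability tending to one, these maxima are nonpositive for all integers $j\le n'$.

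An interval $[s,t]$ with $s\le n$, $t\le n'$ and $t-s>w$ splits into $[s,\lceil s\rceil]$ and pieces that start at integers and have lengths in $[w/2,w]$. The first piece is not a violation on $A$. So, with $Q$-probability tending to one, there is no violation with $s\le n$ and $t\le n'$. This implies both versions of $\Omega$.

Conversely, $\{M_H(T)\le u\}\subset A$, because the rescaled window bound $n/T=((1-H)x/u)^{1/H}$ tends to infinity. For $\Omega=\{R_H(T)\le u\}$, let $A'$ be the event that $[n-w,n+w]$ contains no violation. Then $\Omega\cap A'\subset A$, and (F4) gives $P(A'|\Omega)\ge P(A')\to1$. \QED

\textbf{Proof of Theorem \ref{T1}.} By Lemmas \ref{L3} and \ref{L5}, $V(\eta)=(1+o(1))N$ uniformly on $G$. Since $V\ge0$ and $Q(G)\to1$, inequality \eqref{ent} gives $-\ln P(A)\ge\frac12\|m\|^2+(1+o(1))N$. In the other direction, the shift bound and \eqref{conc} give
$$P(A)\ge e^{-(1+o(1))N}P(G)\ge\tfrac12\exp\bigl(-\tfrac12\|m\|^2-(1+o(1))N\bigr).$$
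By Lemmas \ref{L5} and \ref{L6}, therefore,
$$-\ln P(\Omega)=N\bigl(Hx^2/2+1+h_H+o(1)\bigr).$$
The definitions give $HN=\mathcal C_H\,\ve^{2-2/H}(x^2/2)^{1/H-1}$, and $x^2/2=a_\ve+o(1)$. This yields \eqref{main}. \QED

\textbf{Proof of Theorem \ref{T2}.} By Lemma \ref{L6} it suffices to work under $Q$. Note that $T^{-H}B_H(Tt)=n^{-H}X(nt)$, and put $b_\ve(t)=n^{-H}\E_QX(nt)$. By \eqref{varY},
$$|\E_QY(nt)|\le\bigl(2\,\mathrm{Var}(Y(nt))\ln(1/P(A))\bigr)^{1/2}\le n^{3/2-H+o(1)}=o(n/x).$$
Lemma \ref{L5} then gives $b_\ve(t)=-n^{1-H}\bigl(Hxt-x^{-1}\int_0^t\ln g+o(1/x)\bigr)$, which is \eqref{drift}.

Let $W_n$ be the piecewise linear process with $W_n(j/n)=xn^{-H}\sum_{i\le j}(\eta(i)-m(i))$. By \eqref{norms}, the variable $\int_0^j\eta-\sum_{i\le j}\eta(i)$ has variance at most $Cn$ under $P$. Together with \eqref{varY} and (F2), this gives
$$\E_Q\max_{t\in[0,1]}\bigl|x\bigl(n^{-H}X(nt)-b_\ve(t)\bigr)+W_n(t)\bigr|\le n^{1/2-H+o(1)}\to0 .$$
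We have $x^2\sim2\ell_\ve$ and $\lambda_H/(2Hg(s))=\Gamma(H+\frac12)\Gamma(\frac32-H)(s(1-s))^{H-1/2}$. So it remains to show that $W_n$ converges to the centered Gaussian process with independent increments and variance $\frac{\lambda_H}H\int_0^tds/g(s)$.

For a step function $\varphi$ on $[0,1]$ put
$$\xi(f)=xn^{-H}\sum_{i=1}^n\varphi(i/n)f(i),\qquad v=\frac{\lambda_H}{H}\int_0^1\frac{\varphi^2}{g}.$$
We prove that $\ln\E_Qe^{\xi(\eta-m)}\to v/2$ for every such $\varphi$. This gives convergence of the finite-dimensional laws.

\emph{Upper bound.} By Lemma \ref{L3} and \eqref{pi}, uniformly in $\|f-m\|_\infty\le2x^{-2}$,
\begin{equation}\label{hess}
\partial_\psi^2V(f)=(1+o(1))\,x^2q\sum_i\rho_i\psi(i)^2+o(1)\|\psi\|^2 .
\end{equation}
Let $Q'=Q(\cdot\,|G)$. Expand $\eta$ in an orthonormal basis of its Cameron--Martin space and truncate the series. The truncated version of $Q'$ has a density on a convex set, and the Hessian of its potential is $\|\psi\|^2+\partial^2_\psi V$. Tilting by $e^{\theta\xi}$ does not change this Hessian. Apply (F3) with \eqref{hess} and the Cauchy--Schwarz inequality, and integrate twice in $\theta$. Then remove the truncation, which is possible because the series converges uniformly, $V$ is continuous and the boundary of $G$ is a null set. We obtain, uniformly in $\varphi$,
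\begin{equation}\label{subg}
\ln\E_{Q'}e^{\xi(\eta-\E_{Q'}\eta)}\le(1+o(1))\,\frac{\lambda_H}{2Hn}\sum_i\frac{\varphi(i/n)^2}{\rho_i}.
\end{equation}
The right side tends to $v/2$, because $\rho\ge c$ and $\rho\to g$ in $L^1$.

Under $P$ the variance of $\xi(\eta)$ is at most $Cx^2$. So (F2), \eqref{conc} and the Cauchy--Schwarz inequality give
$$\E_Q[e^{\xi(\eta-m)};G^c]\le2e^{Cx^2-x^3/2},\qquad \|\E_{Q'}\eta-m\|_\infty\le Ce^{-x^3/2}.$$
Hence $\limsup\ln\E_Qe^{\xi(\eta-m)}\le v/2$.

\emph{Lower bound.} Take $\zeta\in C_c^\infty(\R)$ and $\psi(t)=x^{-1}n^{H-1}\zeta(t/n)$. By \eqref{spec}, $\|\psi\|^2\le Cx^{-2}$. Let $\hat\psi(\eta)$ be the Gaussian functional associated with $\psi$. The Cameron--Martin formula gives
$$\E_Qe^{\xi(\eta-m)}=\E_Q\exp\Bigl(\xi(\eta-m)+\xi(\psi)-\hat\psi(\eta)-\tfrac12\|\psi\|^2-V(\eta+\psi)+V(\eta)\Bigr).$$
Integration by parts gives $\E_Q\hat\psi(\eta)=-\E_Q\partial_\psi V(\eta)$. By Jensen's inequality,
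$$\ln\E_Qe^{\xi(\eta-m)}\ge\xi(\psi)-\tfrac12\|\psi\|^2-\E_Q\bigl[V(\eta+\psi)-V(\eta)-\partial_\psi V(\eta)\bigr].$$
On $G$ the bracket tends uniformly to $\frac{H}{2\lambda_H}\int_0^1g\zeta^2$, by Taylor's formula and \eqref{hess}. On $G^c$ it is at most $C|\psi|_I^2\le n$ by Lemma \ref{L1}, so this part is negligible. Thus
$$\liminf\ \ln\E_Qe^{\xi(\eta-m)}\ge\int_0^1\varphi\zeta-\frac{H}{2\lambda_H}\int_0^1g\zeta^2 .$$
The supremum of the right side over $\zeta$ is $v/2$.

\emph{Tightness.} By \eqref{subg} and $\rho\ge c$, the centered increments of $W_n$ under $Q'$ are sub-Gaussian with variance proxy $C|t-s|$. Kolmogorov's criterion gives tightness under $Q'$, and hence under $Q$. \QED

\textbf{Proof of Theorem \ref{T3}.} Cut $[0,T]$ into finitely many pieces of length at most $1$. On $\Omega$ no piece contains a rise larger than $u$.

Let $H=1/2$. By L\'evy's theorem $R_{1/2}(t)$ has the law of $\max_{[0,t]}|B_{1/2}|$. The upper bound for $P(\Omega)$ follows because the pieces are independent. For the lower bound, intersect the independent events $\{R_{1/2}(T)\le(1-\delta)u\}$ and $\{\max_{\tau\le1}Z_{1/2}(\tau,T)\le\delta u\}$, and let $\delta\to0$.

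Now let $H<1/2$ and $\delta\in(0,1)$. Take a smooth function $h\le0$ with $h=0$ on $[0,T]$ and $h=-2$ on $[T+\delta,T+1]$. If $|B_H-h|\le u/2$ on $[0,T+\delta]$ and $|B_H-h|\le1$ on $[0,T+1]$, then $\Omega$ occurs. By Royen (2014), symmetric convex events are nonnegatively correlated under a centered Gaussian law. With the shift bound this gives
$$P(\Omega)\ge c_\delta\,P\Bigl(\max_{[0,T+\delta]}|B_H|\le u/2\Bigr).$$
The lower bound follows from \eqref{ball} on letting $\delta\to0$.

For the upper bound choose $\theta\in(\frac1{2H},\frac1H-1)$, which is possible because $H<1/2$. By Borell's inequality the event $\max_{[0,T]}|B_H|>u^{-\theta}$ has probability at most $\exp(-cu^{-2\theta})$, so it can be ignored. Fix $b>0$ and cut the pieces into blocks of length $bu^{1/H}$, discarding the remainders. There are $\mathcal J\sim Tb^{-1}u^{-1/H}$ blocks.

On each piece let $\underline B$ be the running minimum of $B_H$ from the start of that piece. On $\Omega$ we have $\underline B\le B_H\le\underline B+u$. The number of blocks on which $\underline B$ falls by more than $\delta u$ is $O(u^{-1-\theta})=o(\mathcal J)$. There are $e^{o(\mathcal J)}$ possible sets of such blocks. On every other block the range of $B_H$ is at most $(1+\delta)u$.

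We use the Mandelbrot--van Ness representation. Given the driving noise up to the start of a block, the increments on the block are a known function plus a copy of the Riemann--Liouville process $\widetilde B_H$. By Anderson's inequality, the conditional probability of a range at most $(1+\delta)u$ is bounded by
$$P\Bigl(\max_{[0,b]}\widetilde B_H-\min_{[0,b]}\widetilde B_H\le1+\delta\Bigr)\le C_\delta\,P\Bigl(\max_{[0,b]}|\widetilde B_H|\le\tfrac12+\delta\Bigr).$$
For this last inequality, round the midpoint of the range to $\delta\mathbb Z$ and use Anderson's inequality again. Therefore
$$\limsup_{u\to0}u^{1/H}\ln P(\Omega)\le\frac Tb\Bigl(\ln C_\delta+\ln P\Bigl(\max_{[0,b]}|\widetilde B_H|\le\tfrac12+\delta\Bigr)\Bigr).$$
Li and Linde (1998) proved that \eqref{ball} holds for $\widetilde B_H$ with the same constant. As $b\to\infty$ the right side therefore tends to $-T\kappa_H(\frac12+\delta)^{-1/H}$. Letting $\delta\to0$ finishes the proof. \QED

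\textbf{Proof of Corollary \ref{C1}.} We follow Monrad and Rootz\'en (1995). Write the claim as $\liminf R_H(T)/\phi(T)=1$, which defines $\phi$. By Theorems \ref{T1} and \ref{T3} and self-similarity, for every $a>0$,
$$P\bigl(R_H(T)\le a\phi(T)\bigr)=(\ln T)^{-a^{-\gamma}+o(1)},\qquad \gamma=\min(1/H,\,2/H-2).$$
For $a<1$ these probabilities are summable along $T=r^j$, for every $r>1$. Since $R_H$ is nondecreasing, the lower limit is at least $1$.

For $a>1$ take $p\in(1,a^\gamma)$ and $T_j=\exp(j^p)$. Along this sequence the probabilities are not summable. In the spectral representation of $B_H$, let $B^{(j)}$ be the part with frequencies $(T_jT_{j+1})^{-1/2}<|\omega|\le(T_{j-1}T_j)^{-1/2}$. These processes are independent. The increments of $T_j^{-H}(B_H-B^{(j)})(T_j\,\cdot)$ on $[0,1]$ have variance at most $Ce^{-cj^{p-1}}|t-s|^H$. By the inequalities of Dudley and Markov,
$$\sum_jP\Bigl(\max_{[0,T_j]}|B_H-B^{(j)}|>\delta\phi(T_j)\Bigr)<\infty\qquad\text{for every }\delta>0 .$$
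By the second Borel--Cantelli lemma, the largest rise of $B^{(j)}$ on $[0,T_j]$ is at most $(a+2\delta)\phi(T_j)$ infinitely often. By the first, $R_H(T_j)\le(a+4\delta)\phi(T_j)$ infinitely often. Letting $a\downarrow1$ and $\delta\downarrow0$ completes the proof. \QED

\begin{thebibliography}{99}\small
\bibitem{} Aurzada, F. (2011). On the one-sided exit problem for fractional Brownian motion. \emph{Electron. Commun. Probab.} 16, 392--404.
\bibitem{} Bai, L., Liu, P. (2019). Drawdown and drawup for fractional Brownian motion with trend. \emph{J. Theoret. Probab.} 32, 1581--1612.
\bibitem{} Blumenthal, R.M., Getoor, R.K. (1968). \emph{Markov Processes and Potential Theory}. Academic Press.
\bibitem{} Bolthausen, E., Deuschel, J.-D., Zeitouni, O. (1995). Entropic repulsion of the lattice free field. \emph{Comm. Math. Phys.} 170, 417--443.
\bibitem{} Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
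\bibitem{} \c{C}a\u{g}lar, M., Vardar, C. (2012). Distribution of maximum loss for fractional Brownian motion. arXiv:1208.2527.
\bibitem{} D\c{e}bicki, K., Hashorva, E., Ji, L. (2016). Extremes of a class of nonhomogeneous Gaussian random fields. \emph{Ann. Probab.} 44, 984--1012.
\bibitem{} Dembo, A., Mukherjee, S. (2017). Persistence of Gaussian processes: non-summable correlations. \emph{Probab. Theory Related Fields} 169, 1007--1039.
\bibitem{} Deuschel, J.-D., Giacomin, G. (1999). Entropic repulsion for the free field: pathwise characterization in $d\ge3$. \emph{Comm. Math. Phys.} 206, 447--462.
\bibitem{} Feldheim, N., Feldheim, O., Muirhead, S. (2026). Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587.
\bibitem{} Haiman, G. (1999). First passage time for some stationary processes. \emph{Stochastic Process. Appl.} 80, 231--248.
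\bibitem{} Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 415--440.
\bibitem{} Hashorva, E., Tan, Z. (2013). Large deviations of Shepp statistics for fractional Brownian motion. \emph{Statist. Probab. Lett.} 83, 2242--2247.
\bibitem{} H\"usler, J., Piterbarg, V.I. (2004). Limit theorem for maximum of the storage process with fractional Brownian motion as input. \emph{Stochastic Process. Appl.} 114, 231--250.
\bibitem{} Landkof, N.S. (1972). \emph{Foundations of Modern Potential Theory}. Springer.
\bibitem{} Li, W.V., Linde, W. (1998). Existence of small ball constants for fractional Brownian motions. \emph{C. R. Acad. Sci. Paris S\'er. I} 326, 1329--1334.
\bibitem{} Lifshits, M., Simon, T. (2005). Small deviations for fractional stable processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41, 725--752.
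\bibitem{} Molchan, G.M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.} 205, 97--111.
\bibitem{} M\"onch, C. (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.
\bibitem{} Monrad, D., Rootz\'en, H. (1995). Small values of Gaussian processes and functional laws of the iterated logarithm. \emph{Probab. Theory Related Fields} 101, 173--192.
\bibitem{} Norros, I., Valkeila, E., Virtamo, J. (1999). An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli} 5, 571--587.
\bibitem{} Piterbarg, V.I. (2001). Large deviations of a storage process with fractional Brownian motion as input. \emph{Extremes} 4, 147--164.
\bibitem{} Pitt, L.D. (1982). Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 496--499.
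\bibitem{} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\bibitem{} Zholud, D. (2008). Extremes of Shepp statistics for the Wiener process. \emph{Extremes} 11, 339--351.
\end{thebibliography}

\end{document}
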